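# Optimally thermal pure states and Hawking radiation

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a black hole evaporates unitarily, its radiation is pure and must differ from Hawking's thermal product state. We determine how small the difference can be on groups of $k$ modes, optimizing over all pure states, Gaussian or not. For bosonic modes of finite total thermal entropy $S$, no pure state has Hawking's marginals on all pairs. Suppose that the number of modes, the ratios $\hbar\omega/k_BT$ and their inverses are polynomially bounded in $S$, and that $2\le k=o(S/\log^2S)$. We prove that the least trace distance achievable simultaneously on all groups of $k$ modes is
$$\varepsilon_k=\exp\!\big(-e^{(1+o(1))\,S/(k-1)}\big).$$
This rate is attained by a state whose single modes are exactly thermal, whose $k$-mode marginals are fully separable, and which follows the Page curve up to $o(S)$. For $N$ identical modes we extend the law to all $k=o(N)$, and show that the error is exponential in $N$ when $k$ is a fixed fraction below one half. Finally, under a ceiling on the total energy sufficiently far above the mean, pure and mixed states have the same optimal error exponent to leading order.

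---

Hawking and Wald found that the radiation of a black hole, resolved into wave packets, is a product of thermal states [1,2]. If the hole forms from a pure state and evaporates unitarily, the same radiation must end up pure. Page pointed out that both statements can be nearly true at once, because entanglement among many modes may be almost invisible in a few of them [3]. This leaves open how nearly they can be true.

Aurell, Eckstein and Horodecki treated the question as a quantum marginal problem [4]. Aurell, Hackl, Horodecki, Jonsson and Kieburg asked for the least entanglement that purity requires, and argued that pairs of modes are typically unentangled in a random pure Gaussian state with thermal modes [5]. Both works prescribe single-mode marginals and use the solution of the Gaussian marginal problem [6]. The problem without Gaussianity was set aside in [5] as out of reach. Hawking's calculation, moreover, predicts the joint state of any group of modes, so the marginals to be matched overlap.

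In this work we drop Gaussianity and prescribe the marginals on all groups of $k$ modes. We show that this problem has no exact solution for any $k\ge2$, and we find the least possible error with matching upper and lower bounds. For fixed $k$ it is doubly exponentially small in the entropy. As a consequence we also obtain the least number of modes that must be entangled together to reach a given accuracy.

**Relation to other approaches.** Typicality theorems produce pure states whose small marginals are exponentially close to those of a mixed ensemble [3,7,8]. They underlie the common view that unitarity is restored by corrections of size $e^{-O(S)}$ [9,10]. Small subsystems of the ensemble of [5] were studied in [11]. These results describe typical states and do not say how large a correction is unavoidable. Complete hierarchies of tests exist for overlapping marginals in finite dimension [12,13], but they do not give the asymptotics sought here.

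The closest exact results concern $k$-uniform states, whose $k$-party marginals are maximally mixed in finite dimension [14–16]. We take two ideas from them. Superposing the words of a classical code gives diagonal marginals [15], and measuring some parties leaves orthogonal, less uniform states on the others [16]. Correcting almost $k$-wise independent distributions to exact ones goes back to [17]. The new difficulty is that a thermal mode has infinitely many levels, whose probabilities must be matched down to doubly exponentially small values.

**Pure states with thermal marginals.** Consider $N\ge2$ bosonic modes with $x_i=\hbar\omega_i/k_BT_i\in(0,\infty)$. Greybody factors can be absorbed into the $T_i$. The thermal state of mode $i$ is
$$\tau_i=\sum_{v\ge0}q_i(v)\,|v\rangle\langle v|,\qquad q_i(v)=(1-e^{-x_i})e^{-x_iv}.\tag{1}$$
For a set $A$ of modes, let $\tau_A=\bigotimes_{i\in A}\tau_i$, with entropy $S_A$. We write $S$ for the thermal entropy of all modes. With $\psi_A$ the marginal of a pure state $\psi$, the quantity of interest is
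$$\varepsilon_k=\inf_{\psi}\ \max_{|A|\le k}\ \|\psi_A-\tau_A\|_1 .\tag{2}$$
For a macroscopic black hole $\varepsilon_1=0$ [4]. Exactness already fails for pairs.

**Theorem 1.** *Let there be finitely or countably many modes, with $S<\infty$. No state $\rho$ of finite rank satisfies $\rho_{\{1,j\}}=\tau_1\otimes\tau_j$ for all $j\ne1$.*

Thus Hawking's pair marginals are incompatible with purity, even if a remnant with finitely many states is left behind.

**The smallest possible correction.** For quantitative statements we take $N$ finite and choose an integer $L\ge10^5$ with
$$N<L,\qquad S\le L,\qquad 1/L\le x_i\le L.\tag{3}$$
We consider group sizes
$$2\le k\le \frac{S}{(40\log L)^2},\qquad\text{and set}\quad \Delta=20\sqrt{kS}\,\log L .\tag{4}$$
Let $\mathcal F$ be any family of at most $L$ sets of modes, for example the modes emitted up to each given time.

**Theorem 2.** *Under (3) and (4),*
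$$\frac{S-\Delta}{k-1}-2\log L\ \le\ \log\log\frac1{\varepsilon_k}\ \le\ \frac{S}{k-1}+4\log L .\tag{5}$$
*The left inequality is achieved by a pure state $\psi$ with three further properties:*

1. *Every single-mode marginal is exactly $\tau_i$.*
2. *Every marginal on at most $k$ modes is diagonal in the Fock basis, and hence fully separable.*
3. *For $A\in\mathcal F$, the entropy of $\psi_A$ lies between $\min(S_A,S_{A^c})-3\Delta$ and $\min(S_A,S_{A^c})$.*

When $L$ is polynomial in $S$ and $k=o(S/\log^2S)$, both sides of (5) are $(1+o(1))S/(k-1)$.

The exponent can be understood by counting the quanta in $k-1$ modes. If their marginal is thermal, purity makes different outcomes leave the other modes in orthogonal states. If the $k$-mode marginals are thermal as well, each of those states has thermal single modes. There is room for only about $e^S$ orthogonal states of this kind. With $D$ levels per mode there are $D^{k-1}$ outcomes, so thermality must fail near $D=e^{S/(k-1)}$. Such levels have thermal probability of order $e^{-xD}$.

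The main work is to show that there is no other obstruction. We build a code in which a few modes carry prescribed occupation numbers, while the rest look thermal and record which numbers were prescribed. When all $k$ prescribed numbers are large, a thermal background is too small to hold the record. These events are so rare, however, that a much hotter background can be used for them. This step gives $k-1$ in (5) where a simpler construction gives $k$.

**From pairs to the Page point.** For identical modes the restriction (4) can be relaxed.

**Theorem 3.** *Let all $x_i$ equal a fixed $x$, so that $S=sN$ with $s$ fixed, and let $N\to\infty$.*

*(a) If $2\le k=o(N)$, then $\log(1/\varepsilon_k)=k\,e^{(1+o(1))S/(k-1)}$.*

*(b) If $k/N\to f\in(0,\tfrac12)$, then $\log(1/\varepsilon_k)=\Theta(N)$.*

Achievability in (b) is a standard typicality argument. The theorem shows that its exponential scale is optimal only when a finite fraction of the modes is observed.

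One measure of the size of the entanglement is its depth. Let $d_k(\varepsilon)$ be the least $d$ such that, for all large $N$, some product of pure states on clusters of at most $d$ modes has all $k$-mode marginals within $\varepsilon$ of thermal.

**Corollary.** *For identical modes and fixed $k\ge2$, as $\varepsilon\to0$,*
$$d_k(\varepsilon)=(1+o(1))\,\frac{k-1}{s}\,\log\log\frac1\varepsilon .\tag{6}$$

Gaussian states are far from this optimum. With $\mu=\coth(x/2)$, every pure Gaussian state of $N$ identical thermal modes has a pair with
$$\|\psi_{\{i,j\}}-\tau_i\otimes\tau_j\|_1\ge\frac2\pi\sqrt{\frac{1-\mu^{-2}}{N-1}} .\tag{7}$$
Such states therefore need depth at least of order $\varepsilon^{-2}$.

**Corrections in the radiation of an evaporating black hole.** Theorem 1 applies directly to the evaporation model of [5]. For Theorem 2 we cut that model off at the Planck frequency. For initial mass $M$, the entropy is then of order $(M/m_P)^2$, and one may take $L=O((M/m_P)^3)$. Hence purity forces a correction to pairs of modes of size $\exp(-e^{(1+o(1))S})$, and no larger.

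The occupation numbers responsible for this correction carry far more energy than the black hole has. We therefore also treat states of bounded energy. Let $\bar E$ be the thermal mean of $\hat H=\sum_i\hbar\omega_i\hat n_i$, and let $T_{\max}=\max_iT_i$. Define $\varepsilon_k(Y)$ as in (2), with $\psi$ restricted to the subspace
$$\hat H\le\bar E+Y\,k_BT_{\max}.\tag{8}$$

**Theorem 4.** *Assume (3), (4) and $2\Delta\le Y\le L$. Assume also that some mode of temperature $T_{\max}$ has $x_i\le1$. Then*
$$Y-2\Delta\ \le\ \log\frac1{\varepsilon_k(Y)}\ \le\ Y+3\log L .\tag{9}$$
*The right inequality remains true if mixed states supported in (8) are allowed.*

For $Y\gg\Delta$ the optimal exponent is thus set by the energy ceiling, and purity does not change it to leading order.

**Discussion.** Purity and Hawking's few-mode marginals are strictly incompatible, and (5) gives the size of the conflict. For small groups of modes, the $e^{-O(S)}$ fluctuations of typical states are required neither by purity nor by the Page curve. Entanglement within such groups is not required either. This extends the conclusion of [5] from pairs to groups of order $S/\log^2S$ modes.

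Our statements concern the final state, with the leading-order product state as the target. We do not claim that gravity prepares the optimal state. Mathur's theorem [18], which concerns corrections to the emission process at the horizon, is unaffected. We have not determined the exact exponent for $k$ proportional to $N$, or the optimal error for ceilings with $Y=O(\Delta)$.

---

# Supplementary Material

## I. Introduction and summary

Section II proves Theorem 1 and the right inequality in (5). Section III constructs the state of Theorem 2. Section IV treats identical modes. Section V treats the black hole model and the energy ceiling.

Logarithms are natural. A *word* is a configuration $n\in\mathbb N_0^N$, and distance means Hamming distance. We write $q=\bigotimes_iq_i$, and $t_A$ for the marginal of a signed measure $t$.

We use Bernstein's inequality in the following form [19]. For independent variables in $[0,b]$ whose sum $Z$ has mean at most $m$,
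$$\Pr[\pm(Z-\mathbb EZ)>z]\le\exp\!\Big(-\frac{z^2}{2b(m+z/3)}\Big).\tag{S1}$$

Under $q$, the variable $x_in_i$ is stochastically dominated by an exponential variable of mean one. Its mean $x_i\bar n_i$ is at most $\min(1,S_i)$, where $S_i=x_i\bar n_i+\log(1+\bar n_i)$. Condition (3) gives $S_i\le2\log L$ and
$$q(n_i\ge v)\le e^{-v/L},\qquad q_i(v)\ge e^{-2Lh}\quad\text{for } v\le h,\ h\ge1 .\tag{S2}$$
Together with (4) it gives
$$800\,k\log^2L\le\Delta\le S/2,\qquad N\ge100k .\tag{S3}$$

## II. The unavoidable correction

**Lemma 1.** *Let $S<\infty$, let $\rho$ have rank $\chi<\infty$, and let $A$ be a finite, nonempty, proper set of modes. Put $\varepsilon=\sup_{j\notin A}\|\rho_{A\cup\{j\}}-\tau_{A\cup\{j\}}\|_1$. Suppose that a finite set $\mathcal X$ of $K\ge2\chi(S+1)e^{S+1}$ configurations of $A$ satisfies $q_A\ge\lambda>0$. Then $\varepsilon\ge\lambda/(N+1)$ if $N$ is finite, and $\varepsilon>0$ if $N$ is infinite.*

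*Proof.* For infinite $N$, suppose that $\varepsilon=0$ and read $N\varepsilon$ as zero below. Define
$$W=\sum_{a\in\mathcal X}\frac{\lambda}{q_A(a)}|a\rangle\langle a|,\qquad F_j=\frac{\min\{-\log q_j(\hat n_j),\,S+1\}}{S+1}.$$
These operators lie between $0$ and $1$. They satisfy $\operatorname{tr}\tau_AW=\lambda K$ and $\sum_j\operatorname{tr}\tau_jF_j\le S/(S+1)$.

Let $\Pi$ project onto the configurations of $A^c$ with thermal probability at least $e^{-S-1}$. Its rank is at most $e^{S+1}$, and $1-\Pi\le\sum_{j\notin A}F_j$. In the state $\rho$, therefore,
$$\langle W\otimes\Pi\rangle\ge\langle W\rangle-\sum_{j\notin A}\langle W\otimes F_j\rangle\ge\frac{\lambda K}{S+1}-N\varepsilon .\tag{S4}$$

Purify $\rho$ to $\Psi$ with an ancilla of dimension $\chi$. The reduction of $(W^{1/2}\otimes\Pi)\Psi$ to $A$ has rank at most $\chi e^{S+1}$ and is bounded above by $W^{1/2}\rho_AW^{1/2}$. The latter is within $\varepsilon$, in trace norm, of $W^{1/2}\tau_AW^{1/2}$, whose operator norm is $\lambda$. Taking the trace over the support of the reduction gives
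$$\langle W\otimes\Pi\rangle\le\lambda\chi e^{S+1}+\varepsilon .$$
With (S4), this yields $(N+1)\varepsilon\ge\lambda\chi e^{S+1}\ge\lambda$. For infinite $N$ this is a contradiction. ∎

Theorem 1 is the case $A=\{1\}$.

For $2\le k\le N<\infty$, take $\chi=1$, $|A|=k-1$ and $\mathcal X=\{0,\dots,d-1\}^A$, where
$$d=\Big\lceil\big(2(S+1)e^{S+1}\big)^{1/(k-1)}\Big\rceil .\tag{S5}$$
Under (3) we have $d\le12Le^{S/(k-1)}$, and (S2) allows $\lambda=e^{-2L^2d}$. Hence $\log(1/\varepsilon_k)\le L^4e^{S/(k-1)}$. This is the right inequality in (5), and it does not need (4).

## III. Construction of the optimal state

Throughout this section we assume (3) and (4).

### A. Reduction to a classical problem

Let $p$ be a probability distribution on words whose support has minimum distance greater than $k$. For any phases, the state
$$\psi=\sum_n\sqrt{p(n)}\,e^{i\vartheta_n}|n\rangle\tag{S6}$$
has $\psi_A=\operatorname{diag}(p_A)$ whenever $|A|\le k$, since no two words in the support agree on all of $A^c$. It remains to choose $p$.

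A *pattern* $\pi=(A,a)$ prescribes values $a\in\mathbb N_0^A$ on a set with $|A|\le k$. The empty pattern is allowed. For a finite signed measure $t$, put $t(\pi)=t_A(a)$. We write $t\equiv t'$ if the two measures agree on all patterns.

For any product probability measure $\ell$,
$$t\equiv\sum_{|A|\le k}c_{|A|}\;t_A\otimes\ell_{A^c},\qquad c_j=\sum_{m=0}^{k-j}(-1)^m\binom{N-j}{m}.\tag{S7}$$
This is a form of the Hoeffding decomposition [20]. To prove it, let $P_i$ replace coordinate $i$ by an independent draw from $\ell_i$, and expand $t=\prod_i[P_i+(1-P_i)]\,t$. A term with more than $k$ factors $1-P_i$ vanishes on all patterns. Multiplying out the other terms gives (S7).

Let $J\le L^k$ be the number of sets of at most $k$ modes. Then $|c_j|\le J$.

### B. Thermal backgrounds

Call a value $v$ of mode $i$ *low* if $x_iv\le3\log L$, and *high* otherwise. Low values are below $L^2$. The high values have total probability $\beta_i\le L^{-3}$.

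From now on $\ell_i$ is $q_i$ conditioned on the low values, and $\ell=\bigotimes_i\ell_i$. Each low value has $\ell_i(v)\ge L^{-5}$. Since $q_i$ is memoryless, the entropy of $\ell_i$ is $S_i-h_2(\beta_i)/(1-\beta_i)$, where $h_2$ is the binary entropy. The entropy of $\ell_A$ therefore lies in $[S_A-1,S_A]$.

Put $e_i=\hbar\omega_i/k_BT_{\max}\le x_i$ and $\bar{\mathcal E}=\sum_ie_i\bar n_i\le S$. Call a word $y$ with low entries *typical* if
$$-\log\ell_A(y_A)\ge S_A-1-\tfrac34\Delta,\qquad\sum_ie_iy_i\le\bar{\mathcal E}+\tfrac34\Delta ,\tag{S8}$$
where $A$ ranges over the members of $\mathcal F$, their complements, and the set of all modes. The second condition is needed only for Theorem 4.

By (S1) with $b=5\log L$ and $m=S$, each of these at most $2L+2$ conditions fails with probability at most $L^{-20k}$. Atypical words thus have $\ell$-probability at most $L^{-19k}$. Let $\ell'$ be $\ell$ conditioned on typical words. For all the sets $A$ just listed,
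$$\max_a\ell'_A(a)\le e^{4\Delta/5-S_A}.\tag{S9}$$

### C. The code

Set
$$D=\big\lfloor e^{(S-\Delta)/(k-1)}\big\rfloor\ge L^{100},\qquad H=L^{13}.$$
Let $\mathcal P_D$ be the set of patterns with all entries below $D$. A member of $\mathcal P_D$ is *extreme* if it has exactly $k$ entries and all are at least $H$. Otherwise it is *ordinary*. A *tail* pattern prescribes a single value $v\ge D$ on a single mode.

The number of ordinary patterns is at most
$$(LD)^{k-1}\,LH\le L^{8k}e^{S-\Delta}.\tag{S10}$$
Write $m_A=\min(S_A,S_{A^c})$.

**Lemma 2.** *One can assign background words to these patterns, all at mutual distance greater than $3k$, as follows.*

*(i) Each ordinary pattern receives a batch of typical words. In each batch, every pattern $\pi'$ with low entries has frequency within $L^{-6k}\ell(\pi')$ of $\ell(\pi')$.*

*(ii) Some equal-weight superposition $\phi$ of the batch of the empty pattern has $\operatorname{tr}\phi_A^2\le8Le^{\Delta-m_A}$ for all $A\in\mathcal F$.*

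*(iii) Each extreme pattern receives one word with entries in $[L^2,L^{10})$.*

*(iv) Each tail pattern of value $v$ receives one word with entries in $[L^{10},\sqrt v\,]$.*

*Proof.* We choose the batches one after another by independent sampling from $\ell'$. The empty pattern comes first and receives $M_0=\lceil e^{(S-\Delta)/2}\rceil\ge L^{22k}$ words. Every other batch has $L^{22k}$ words. We bound the probability that a new batch fails.

*Frequencies.* There are at most $L^{3k}$ patterns with low entries. Each has $\ell(\pi')\ge L^{-5k}$ and $|\ell'(\pi')-\ell(\pi')|\le L^{-19k}$. By Chebyshev's inequality and a union bound, (i) fails with probability at most $8L^{3k+5k+12k-22k}=8L^{-2k}$.

*Distances.* A ball of radius $3k$ about a low word contains at most $L^{9k}$ low words. By (S9), a new sample falls into a given ball with probability at most $L^{9k}e^{4\Delta/5-S}$. By (S10), at most $4L^{52k}e^{S-\Delta}$ pairs of words chosen so far involve the new batch. Some such pair is too close with probability at most $4L^{61k}e^{-\Delta/5}$, which is below $1/4$ by (S3).

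*Purities.* Give the words of the first batch independent uniform phases. In the phase average of $\operatorname{tr}\phi_A^2$, only pairs of samples that agree on $A$ or on $A^c$ survive. Hence
$$\mathbb E\operatorname{tr}\phi_A^2\le\frac2{M_0}+\max\ell'_A+\max\ell'_{A^c}\le4e^{\Delta-m_A}.$$
By Markov's inequality, (ii) fails with probability at most $1/2$.

The failure probabilities sum to less than one, so every batch can be chosen.

The remaining words are chosen greedily. Over an alphabet of size $h$, each chosen word excludes at most $2^Nh^{3k}$ of the $h^N$ words. In (iii) we have $h\ge L^9$, so at least $L^{8N}$ words can be chosen. The number of extreme patterns is at most $(LD)^k\le L^ke^{2S}\le L^{5N}$.

In (iv) we proceed in order of increasing $v$. Here $h\ge v^{1/3}$, at most $Nv$ tail words have already been chosen, and $h^{N-3k}/2^N>Nv$. A new word is therefore always available.

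The three classes use disjoint alphabets, so words from different classes are at distance $N$. ∎

A *codeword* is obtained by overwriting a background word with its pattern. This changes at most $k$ entries, so the codewords have mutual distance greater than $k$.

For $\pi=(A,a)\in\mathcal P_D$, let $\gamma_\pi$ be the uniform distribution on the codewords of $\pi$. We compare it with the ideal measure $\gamma^0_\pi=\delta_a\otimes\ell_{A^c}$.

### D. The weights

Let $\mathcal P$ be either $\mathcal P_D$ or a nonempty set of ordinary patterns with the following closure property: if the high entries of $\pi'$ form a subpattern of a member of $\mathcal P$, then $\pi'\in\mathcal P$.

Let $\mathcal T$ be the space of finite signed measures vanishing on all patterns outside $\mathcal P$, taken modulo $\equiv$. It is finite-dimensional. In both cases it contains $\gamma_\pi$ and $\gamma^0_\pi$ for every $\pi\in\mathcal P$. On $\mathcal T$ and on weight vectors $w\in\mathbb R^{\mathcal P}$ we use the relative norms
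$$\|t\|=\max_{\pi\in\mathcal P}\frac{|t(\pi)|}{q(\pi)},\qquad\|w\|=\max_{\pi\in\mathcal P}\frac{|w_\pi|}{q(\pi)} .$$

We first find strictly positive weights for the ideal measures. Put $\theta=L^{-2}$ and $u_i=q_i-(1-\theta)\ell_i$. Then $u_i$ has mass $\theta$ and satisfies $\theta q_i/2\le u_i\le q_i$. Moreover,
$$q_i=\ell_i+\sum_vu_i(v)(\delta_v-\ell_i).\tag{S11}$$
With $u(\pi)=\prod_{i\in A}u_i(a_i)$, define
$$t^0=\sum_{\pi\in\mathcal P}u(\pi)\bigotimes_{i\in A}(\delta_{a_i}-\ell_i)\otimes\ell_{A^c}.\tag{S12}$$
By (S11), the same sum over all patterns is $\equiv q$.

Multiplying out (S12) gives $t^0=\sum_{\pi\in\mathcal P}w^0_\pi\gamma^0_\pi$. Here $w^0_\pi$ is the sum of $(-1)^{|\pi'|-|\pi|}u(\pi')$ over the $\pi'\in\mathcal P$ that extend or equal $\pi$. Thus $|w^0_\pi/u(\pi)-1|\le(1+\theta)^N-1\le1.1/L$, and
$$L^{-3k}q(\pi)\le w^0_\pi\le2q(\pi).\tag{S13}$$

**Lemma 3.** *If $t\in\mathcal T$ and $\|t-t^0\|\le L^{-5k}$, then $t\equiv\sum_{\pi\in\mathcal P}w_\pi\gamma_\pi$ for some positive weights with $w_\emptyset\ge1-2/L$.*

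*Proof.* Write $\Gamma w=\sum_\pi w_\pi\gamma_\pi$ and $\Gamma^0w=\sum_\pi w_\pi\gamma^0_\pi$. We claim that
$$\|\Gamma-\Gamma^0\|\le3L^{-5k}.\tag{S14}$$
Fix $\pi'=(A',a')$. We must bound $\sum_\pi q(\pi)|\gamma_\pi(\pi')-\gamma^0_\pi(\pi')|$ relative to $q(\pi')$.

For ordinary $\pi$, Lemma 2(i) gives $|\gamma_\pi(\pi')-\gamma^0_\pi(\pi')|\le L^{-6k}\gamma^0_\pi(\pi')$. Since $\ell_i\le q_i/(1-L^{-3})$,
$$\sum_\pi q(\pi)\gamma^0_\pi(\pi')\le\sum_{|A|\le k}(q_A\otimes\ell_{A^c})(\pi')\le2L^kq(\pi').$$
Ordinary patterns thus contribute at most $2L^{-5k}q(\pi')$.

Now consider the extreme patterns on a fixed set $A$. If $A'\subset A$, they contribute nothing. Otherwise let $j=|A'\setminus A|\ge1$. Because $|A|=k\ge|A'|$, the set $A\setminus A'$ has at least $j$ elements.

Both $\gamma_\pi(\pi')$ and $\gamma^0_\pi(\pi')$ vanish unless $a=a'$ on $A\cap A'$ and $a'<L^{10}$ on $A'\setminus A$. Suppose that $a'$ meets the second condition, and let $Q$ be the thermal probability of $a'$ restricted to $A\cap A'$. By (S2), the contributing patterns have total probability at most $Qe^{-jL^{12}}$, whereas $q(\pi')\ge Qe^{-2jL^{11}}$. The ratio is at most $e^{-L^{11}}\le L^{-6k}$. Summing over $A$ proves (S14).

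Define $(Rt)_\pi=c_{|A|}t(\pi)$. By (S7), $\Gamma^0R$ is the identity on $\mathcal T$, and $\|R\|\le L^k$. By (S14), $\Gamma R$ is invertible with inverse of norm at most $2$. Set
$$w=w^0+R(\Gamma R)^{-1}(t-\Gamma w^0).$$
Then $\Gamma w\equiv t$. Since $\|t-\Gamma w^0\|\le7L^{-5k}$, we have $\|w-w^0\|\le14L^{-4k}<L^{-3k}$. Positivity follows from (S13). The bound on $w_\emptyset$ follows from $w^0_\emptyset\ge1-1.1/L$. ∎

### E. Proof of Theorem 2

Take $\mathcal P=\mathcal P_D$.

*The tails.* We first place weights $z_{i,v}$ on the tail codewords, so that the resulting measure $\nu$ has $\nu_j(v')=q_j(v')$ for every mode $j$ and every $v'\ge D$. These equations read $z+Bz=(q_j(v'))_{j,v'}$, where $B$ collects the contributions of background entries.

A background entry $v'$ occurs only for tail patterns with $v\ge v'^2$. In the supremum norm relative to $q_j(v')$, (S2) therefore gives
$$\|B\|\le\sup_{v'\ge D}Ne^{-v'^2/L+2Lv'}\le\tfrac13 .$$
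The Neumann series yields a solution with $0<z_{i,v}\le2q_i(v)$.

*The remaining weights.* Let $\Lambda$ be the stochastic map that replaces each entry $n_i\ge D$ by an independent draw from $\ell_i$. By (S11), $\Lambda q\equiv t^0$. Put $t=\Lambda(q-\nu)\in\mathcal T$.

After $\Lambda$ acts, a tail codeword of value $v$ has all entries at most $\sqrt v$. It then contributes only to patterns with $q(\pi')\ge e^{-2kL\sqrt v}$. Hence
$$\|t-t^0\|=\|\Lambda\nu\|\le2N\sum_{v\ge D}e^{-v/L+2kL\sqrt v}\le L^{-5k}.$$
Apply Lemma 3 and let $p=\Gamma w+\nu$. This is a probability distribution on the code, and
$$p-q\equiv(\Lambda-1)(q-\nu).\tag{S15}$$
Define $\psi$ by (S6), using the phases of $\phi$ on the batch of the empty pattern. Property 2 holds by Section III A.

*The error.* On a single mode, $q_i-\nu_i$ vanishes at all values $v\ge D$. The marginal of (S15) is then zero, which is property 1. On at most $k$ modes, (S15) and (S2) give
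$$\|\psi_A-\tau_A\|_1\le2(k+2N)e^{-D/L}\le e^{-D/(2L)} .$$
This is the left inequality in (5).

*The Page curve.* The upper bound in property 3 follows from property 1, subadditivity and purity. For the lower bound we may assume $m_A\ge2\Delta$. Let $P$ be any projector on the modes $A$ of rank $r=\lfloor e^{m_A-2\Delta}\rfloor$. By Lemma 2(ii),
$$\|P\phi\|^2\le(r\operatorname{tr}\phi_A^2)^{1/2}\le L^{-2}.$$
Since $\|\psi-\sqrt{w_\emptyset}\,\phi\|^2\le2/L$, we get $\|P\psi\|^2\le3/L$.

The eigenvalues of $\psi_A$ beyond the $r$ largest thus have total weight at least $1-3/L$, and each is at most $1/(r+1)$. The entropy of $\psi_A$ is therefore at least $(1-3/L)(m_A-2\Delta)\ge m_A-3\Delta$. ∎

## IV. Identical modes

Lemma 1 with (S5) gives $\log(1/\varepsilon_k)=O(kd)$. For $k=o(N)$ we have $\log d=(1+o(1))S/(k-1)$. For $k$ proportional to $N$ we have $d=O(1)$. This proves the upper bounds on $\log(1/\varepsilon_k)$ in Theorem 3, and it remains to construct states.

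### A. Groups of size $o(N)$

For $k\le\sqrt N$, Theorem 2 with $L=O(N)$ suffices. Assume then that $\sqrt N\le k=o(N)$, and fix $0<\delta<s/6$. Below, $c$ denotes positive constants depending only on $\delta$ and $x$.

*A hash function.* Choose a prime $P$ between $e^{(s-5\delta)N}$ and twice that number. Put $r=\lfloor ke^{(s-6\delta)N/k}\rfloor$. For large $N$, the number of nonzero integer vectors with at most $k$ nonzero entries and $\ell^1$ norm at most $2r$ is at most
$$\binom Nk2^k\binom{2r+k}{k}\le e^{(s-6\delta)N+o(N)}<P .$$
Each is nonzero modulo $P$, because $2r<P$. A random linear form modulo $P$ annihilates any one of them with probability $1/P$. Hence some linear form $h$ annihilates none.

*A random code.* Choose $K$ so that $y_i(n)=\min(n_i,K)$ has entropy at least $s-\delta$ under $q$. Let $G$ be the set of words in $\{0,\dots,K\}^N$ that have probability at most $e^{-(s-2\delta)N}$ as values of $y(n)$. Uniformly over $|B|\le2k$ and all $n_B$,
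$$q\big(y(n)\notin G\mid n_B\big)\le e^{-cN},\qquad q\big(y(n)=y\mid n_B\big)\le e^{-(s-3\delta)N}\quad(y\in G).$$
The first bound is (S1). The second holds because conditioning on $B$ raises the probability of $y$ by at most a factor $e^{O(k)}$.

Give each $y\in\{0,\dots,K\}^N$ an independent uniform priority in $[0,1]$ and an independent uniform label $\lambda(y)\in\mathbb Z_P$. *Keep* $y$ if it has the least priority in its ball of radius $k$. This has probability $1/V$, where $V=e^{o(N)}$ is the size of the ball. Kept words have mutual distance greater than $k$. Define
$$g(n)=VP\cdot\mathbf 1\big[\,y(n)\in G,\ y(n)\text{ is kept},\ \lambda(y(n))=h(n)\,\big].$$

Write $\mathbb E_q[g\mid n_B]=\sum_{y\in G}Z_y$, where $Z_y$ is the contribution of $y(n)=y$. Then $0\le Z_y\le e^{-\delta N}$. Averaged over priorities and labels, the sum lies in $[1-e^{-cN},1]$.

Greedy colouring splits $G$ into $e^{o(N)}$ classes, each of minimum distance greater than $2k$. Within a class the $Z_y$ are independent. By (S1), a class sum deviates from its mean by more than $e^{-\delta N/4}$ with probability at most $2\exp(-e^{\delta N/2}/3)$.

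These sums depend on $n_B$ only through its clipped values and its contribution to $h$. A union bound over $e^{O(N)}$ events therefore gives a realization with
$$\big|\mathbb E_q[g\mid n_B]-1\big|\le e^{-cN}\qquad\text{for all }|B|\le2k\text{ and all }n_B .\tag{S16}$$

*Exact reweighting.* Consider families $w=(w_A)_{|A|\le k}$ of bounded functions $w_A(n_A)$, with norm $\sum_A\|w_A\|_\infty$ and sum $\tilde w=\sum_Aw_A$. We solve
$$w_A=-c_{|A|}\,\mathbb E_q\big[(g-1)(1+\tilde w)\mid n_A\big].$$
Apply (S16) to unions of two sets. It shows that the linear part and the constant term of the right side both have norm at most $J^2e^{-cN}$, where $J=e^{o(N)}$. So there is a solution of norm at most $1/2$.

Now apply (S7), with $\ell=q$, to the signed measure $(g-1)(1+\tilde w)q$. It gives $(g-1)(1+\tilde w)q\equiv-\tilde wq$. Hence $p=g(1+\tilde w)q$ is a probability distribution with $p\equiv q$.

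*The error.* Define $\psi$ by (S6) and let $|A|\le k$. The diagonal of $\psi_A$ is $q_A$. Two words in the support of $p$ that agree outside $A$ have the same clipped word, and hence the same hash. If they are distinct, they cannot both have at most $r$ quanta in $A$.

Thus $\Pi\psi_A\Pi=\Pi\tau_A\Pi$, where $\Pi$ projects onto at most $r$ quanta in $A$. In both states the complementary weight is the same number $\beta$, and a Chernoff bound gives $\beta\le2^ke^{-xr/2}$. Since $\|\psi-\Pi\psi\|=\sqrt\beta$,
$$\|\psi_A-\tau_A\|_1\le2\sqrt\beta+\beta .$$
Hence $\log(1/\varepsilon_k)\ge xr/4-O(k)$. Since $\delta$ was arbitrary, Theorem 3(a) follows. ∎

### B. A finite fraction of the modes

Take (S6) with $p=q$ and independent uniform phases. It suffices to treat $|A|=k$. Fix $\delta>0$ with $f(s+\delta)<(1-f)(s-\delta)$.

Let $\phi$ be the projection of $\psi$ onto the words for which $-|B|^{-1}\log q_B(n_B)$ is within $\delta$ of $s$, for both $B=A$ and $B=A^c$. By Chernoff bounds, $\|\psi_A-\phi_A\|_1$ and $\|\mathbb E\phi_A-\tau_A\|_1$ are exponentially small in $N$.

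The operator $\phi_A-\mathbb E\phi_A$ acts on at most $e^{(s+\delta)k}$ dimensions. Its mean squared Hilbert–Schmidt norm is at most $e^{-(s-\delta)(N-k)}$. Its mean trace norm is therefore exponentially small.

This trace norm is a Lipschitz function of the phases, with constant $2e^{-(s-\delta)N/2}$. A uniform phase is a $\sqrt{2\pi}$-Lipschitz function of a standard normal variable. A $b$-Lipschitz function of independent standard normal variables exceeds its mean by $z$ with probability at most $e^{-z^2/2b^2}$ [19]. For $z=e^{-(s-\delta)N/4}$ this is much less than $2^{-N}$. One choice of phases thus works for all $A$, which proves Theorem 3(b). ∎

### C. Entanglement depth and Gaussian states

For small $\varepsilon$, every cluster has at least $k$ modes, because a pure marginal is a fixed distance from thermal. Section II, applied to one cluster, then gives $\log\log(1/\varepsilon)\le sd/(k-1)+O(\log d)$.

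Conversely, split any $N\ge d^2$ into clusters of sizes $d-1$ and $d$. Use Theorem 2 on each cluster, with $d$ just large enough to make the error at most $\varepsilon/k$. A set of $k$ modes meets at most $k$ clusters, and their errors add. This proves (6).

For (7), normalize the covariance matrix $C$ so that its diagonal blocks are $\mu$ times the identity. Purity of a Gaussian state means $C\Omega C=\Omega$, where $\Omega$ is the symplectic form. The $i$th diagonal block of this equation reads
$$\sum_{j\ne i}\det C_{(ij)}=1-\mu^2 .$$
Some block $C_{(ij)}$ therefore has a singular value $c_+\ge\sqrt{(\mu^2-1)/(N-1)}$. The two corresponding quadratures are jointly normal, with correlation coefficient $c_+/\mu$. The product of their signs has mean $\frac2\pi\arcsin(c_+/\mu)$ in $\psi$ and mean zero in $\tau_i\otimes\tau_j$. This gives (7). ∎

## V. Application to black holes

### A. The mode set

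In the model of [5], the mass $M_n$ drops by one Planck mass per epoch, from $M$ to a final mass $M_R$. We take $m_P\le M_R\le M/2$. The modes of epoch $n$ have
$$x_{nj}=\frac{16\pi^2m_P}{\kappa M_n}(j+1),\qquad j=0,1,\dots,$$
where $\kappa$ is a constant between about $10^3$ and $10^4$.

The entropy of an epoch is a Riemann sum for the integral of the single-mode entropy over $x$, which equals $\pi^2/3$. Summing over epochs gives $S\sim\kappa(M^2-M_R^2)/(96m_P^2)$ as $M\to\infty$. In particular $S$ is finite, so Theorem 1 applies.

The cutoff at the Planck frequency is $x_{nj}\le8\pi M_n/m_P$. It leaves $O((M/m_P)^3)$ modes and does not change the leading entropy. Thus (3) holds with $L=O((M/m_P)^3)$. The lowest mode of the last epoch has the highest temperature and $x\le1$, as Theorem 4 requires.

### B. Proof of Theorem 4

In the notation of Section III B, the ceiling (8) reads $\sum_ie_in_i\le\bar{\mathcal E}+Y$.

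*Construction.* Let $\mathcal P$ consist of the patterns whose high entries satisfy $\sum x_ia_i\le Y-\Delta$. All their entries are at most $L^2$, so they are ordinary. The closure property of Section III D holds. Lemma 3 gives a probability distribution $p\equiv t^0$ on the codewords of $\mathcal P$.

By (S8), each of these codewords satisfies
$$\sum_ie_in_i\le\bar{\mathcal E}+\tfrac34\Delta+(Y-\Delta)+3k\log L\le\bar{\mathcal E}+Y .$$
The state (S6) therefore obeys the ceiling.

Let $|B|\le k$. The marginal $(q-t^0)_B$ is the sum of the terms of the form (S12) with $\pi\notin\mathcal P$ and $A\subset B$. Hence
$$\|\psi_B-\tau_B\|_1\le3^k\,q\Big(\sum_{i\in B}x_in_i>Y-\Delta\Big)\le(3L)^ke^{1-Y+\Delta}\le e^{2\Delta-Y}.$$
The middle step is the Chernoff bound with parameter $1-1/L$, using $Y\le L$.

*Converse.* Let $\rho$ be any state supported below the ceiling, with pair marginals within $\varepsilon$ of thermal. Let mode $1$ have $e_1=x_1\le1$, and let $P$ project onto $x_1n_1>Y+3$. Then $\operatorname{tr}\tau_1P\ge e^{-Y-4}$.

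Put $F_j=\min(e_j\hat n_j,3\log L)$. Truncation lowers each thermal mean by at most $L^{-3}$, so $\sum_{j\ne1}\operatorname{tr}\tau_jF_j\ge\bar{\mathcal E}-2$. On words below the ceiling with $x_1n_1>Y+3$, however, $\sum_{j\ne1}F_j\le\bar{\mathcal E}-3$. Therefore
$$0\ge\operatorname{tr}\Big[\rho\,P\Big(\sum_{j\ne1}F_j-\bar{\mathcal E}+3\Big)\Big]\ge e^{-Y-4}-\varepsilon\,(3N\log L+S+3).$$
Thus $\varepsilon\ge e^{-Y}/L^3$, which completes (9). ∎
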